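\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\bf\Large Optimal Inference for the Conservative Quadratic Effect}\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em
With a continuous treatment, the smallest mean squared causal effect compatible with the counterfactual marginals is a Wasserstein variance $\psi$. The existing limit theorem for $\psi$ requires $\psi\neq0$ and three nuisance estimates, one of them a density, that converge faster than $n^{-1/4}$. We find the minimax rate for $\psi$, including its logarithmic factor, when the counterfactual densities are bounded above and below and the laws have smoothness $s$ in the treatment. Under the usual doubly robust rate condition, uniformly efficient estimation is possible exactly when $s\geq 1/2$. No counterfactual density has to be estimated. We also find the order of the shortest honest confidence interval at every effect size, including zero, and we give one interval that attains it at all effect sizes.
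}
\end{quote}

\section{Introduction}

Consider a continuous treatment $A$ with law $\Pi$, and write $P_a$ for the law of the counterfactual $Y(a)$ and $F_a$ for its cdf. Among all joint laws with these marginals, the smallest value of $\E\iint\{Y(a)-Y(a')\}^2d\Pi(a)d\Pi(a')$ is
\begin{equation}\label{eq::psi}
\psi=\iint W^2(P_a,P_{a'})\,d\Pi(a)\,d\Pi(a'),
\qquad
W^2(P_a,P_{a'})=\int_0^1\{F_a^{-1}(u)-F_{a'}^{-1}(u)\}^2du .
\end{equation}
This is the {\em conservative quadratic effect} of \citet{bkw}, henceforth BKW, who build on \citet{pass}. Their Theorem 6 states that a one-step estimator of $\psi$ is $\sqrt n$-consistent and asymptotically Normal. It assumes that $\psi\ne0$ and that the cdf, the counterfactual density and the propensity score are each estimated at rate $o_P(n^{-1/4})$. Which of these conditions are needed, and what can be done when they fail?

We answer these questions for outcomes whose counterfactual densities are bounded above and below on an interval. Let $s\in(0,1]$ be the mean square smoothness of the curve $a\mapsto P_a$. Let $b$ bound the product of the errors of two arbitrary estimates, one for the treatment model and one for the outcome model. Define
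\begin{equation}\label{eq::rates}
r_n=(n\log n)^{-\frac{2s}{2s+1}},\qquad q_n=n^{-\frac{4s}{4s+1}} .
\end{equation}
We show that the minimax risk for estimating $\psi$ is of order
\begin{equation}\label{eq::minimax}
n^{-1/2}+b+r_n
\end{equation}
(Theorems \ref{thm::rate} and \ref{thm::lower}). Our estimator is efficient if $s\ge1/2$, the nuisance estimates are consistent and $b=o(n^{-1/2})$ (Theorem \ref{thm::clt}). Because of the logarithm in $r_n$, this includes $s=1/2$, where no estimator of $F_a$ is uniformly $o_P(n^{-1/4})$. For $s<1/2$ no estimator of $\psi$ is uniformly $\sqrt n$-consistent.

We then remove the condition $\psi\neq0$. Among intervals that are valid over the whole model, the smallest worst case expected length over $\{\psi\le t\}$ is of order
\begin{equation}\label{eq::length}
\Lambda_n(t)=\sqrt t\,(n^{-1/2}+b)+b^2+q_n+\min\{t,r_n\},
\end{equation}
and a single interval attains this for all $t\in[0,1]$ (Theorems \ref{thm::ci} and \ref{thm::lower}). For example, when $b=0$,
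$$
\Lambda_n(t)\asymp
\begin{cases}
q_n & t\le q_n\\
t & q_n\le t\le r_n\\
r_n & r_n\le t\le nr_n^2\\
\sqrt{t/n} & t\ge nr_n^2 .
\end{cases}
$$
The first and last rates are familiar from quadratic functionals. The middle two arise because $\psi$ is not quadratic in the cdf's. In the second regime an effect can be detected, but in the worst case its size can be learned only up to a constant factor.

{\bf Related Work.}
We know of no result on inference for (\ref{eq::psi}) with a continuous treatment other than that of BKW. For binary treatments, \citet{ji} estimate covariate-assisted transport bounds through dual potentials and obtain sharp $\sqrt n$ inference under $n^{-1/4}$-type rates. \citet{lin} prove a central limit theorem for such bounds under smooth densities. The first order estimator in Section \ref{section::quadratic} is an analogue of the dual estimator and of the debiased $U$-statistics of \citet{et}. For other transport effects, the degeneracy at zero is handled by \citet{sw}, who give conservative intervals, and by \citet{al}, who find a null limit law. Tests for a flat mean dose-response curve are given by \citet{doss} and \citet{hudson}.

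Polynomial approximation paired with moment matching is due to \citet{lns} and \citet{cl}. \citet{hjm} used it to get sharp rates in powers of $n\log n$ for $L_r$ norms. Its closest use in optimal transport is by \citet{bhp}. They estimate the barycenter and quantile covariance of $K$ random distributions from $m$ direct draws of each, and for $C^\gamma$ densities their rate contains the term $(m\log K)^{-(1+\gamma)/2}$. The corresponding term for our scalar parameter is $(m\log K)^{-1}$, with no smoothness of the densities and with confounded data.

We use the pseudo-outcomes of \citet{kennedy}. We treat the nuisance estimates as black boxes, as in \citet{bkw2}, and add a smoothness condition, as in \citet{bonvini}. Our statistic for small effects is of the type in \citet{zheng}, and we invert an error bound that depends on the parameter, as in \citet{rv}. The lower bound $q_n$ uses the argument of \citet{ingster}. The lower bound involving $b$ adapts constructions of \citet{robins} and \citet{js}.

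{\bf Paper Outline.}
Section \ref{section::two} treats a pair of distributions and Section \ref{section::background} describes the model. The estimators are constructed in Section \ref{section::quadratic}. Section \ref{section::inference} gives their rates, the limit theorem and the confidence interval. The lower bounds are in Section \ref{section::lower}, and Section \ref{section::conclusion} concludes.

\section{Two Distributions}
\label{section::two}

Since $\psi$ is an average over pairs, we first study one pair. Fix $\kappa>1$ and let ${\cal F}$ be the set of cdf's on $[0,1]$ with a density between $1/\kappa$ and $\kappa$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and set $\sgn(0)=0$. For arbitrary $f_1,f_2,u_1,u_2\in L^2[0,1]$ define
\begin{align*}
S(f_1,f_2)(y)&=\int_0^1\bigl[\sgn\{f_1(y)-f_2(z)\}-\sgn(y-z)\bigr]dz,\\
H(f_1,f_2;u_1,u_2)&=\langle S(f_1,f_2),u_1\rangle+\langle S(f_2,f_1),u_2\rangle\\
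&=\iint\bigl[\sgn\{f_1(y)-f_2(z)\}-\sgn(y-z)\bigr]\{u_1(y)-u_2(z)\}\,dy\,dz .
\end{align*}
For $D\geq1$ let $\omega(x)=D^{-1}(1+D|x|)^{-2}$. Identity (\ref{eq::dall}) below is classical \citep{dallaglio,bl}. The rest of the lemma shows that it is stable under perturbations that need not be cdf's. This matters because doubly robust estimates of a cdf are usually not monotone.

\begin{lemma}\label{lem::pair}
Let $f_1,f_2\in{\cal F}$. Then $S(f_1,f_2)(y)=2\{f_2^{-1}(f_1(y))-y\}$ and
\begin{gather}
W^2(f_1,f_2)=H(f_1,f_2;f_1,f_2)=\iint\bigl[|f_1(y)-f_2(z)|-\sgn(y-z)\{f_1(y)-f_2(z)\}\bigr]dy\,dz,\label{eq::dall}\\
\kappa^{-3}\|f_1-f_2\|^2\le W^2(f_1,f_2)\le\kappa^3\|f_1-f_2\|^2 .\label{eq::equiv}
\end{gather}
There is a $C$ depending only on $\kappa$ such that, for all $u_1,u_2,e_1,e_2\in L^2[0,1]$,
\begin{align}
\|S(f_1+u_1,f_2+u_2)-S(f_1,f_2)\|_1&\le C(\|u_1\|+\|u_2\|),\label{eq::S}\\
|H(f_1+u_1,f_2+u_2;f_1+e_1,f_2+e_2)-H(f_1,f_2;f_1+e_1,f_2+e_2)|&\le C\sum_{i=1}^2(\|u_i\|^2+\|e_i\|^2),\label{eq::H}\\
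\iint\omega\{(f_1+u_1)(y)-(f_2+u_2)(z)\}\,dy\,dz&\le \frac CD\Bigl(\frac1D+\|u_1\|+\|u_2\|\Bigr).\label{eq::omega}
\end{align}
\end{lemma}

\begin{proof}
The formula for $S$ holds because $f_2(z)<f_1(y)$ exactly when $z<f_2^{-1}(f_1(y))$. For $0<u<1$,
$$
\{f_2^{-1}(u)-f_1^{-1}(u)\}_+^2=2\iint_{y<z}\one\{f_2(z)<u\le f_1(y)\}\,dy\,dz .
$$
The integral of this over $u$ is $2\iint_{y<z}\{f_1(y)-f_2(z)\}_+$. Adding the same identity with $f_1$ and $f_2$ exchanged gives (\ref{eq::dall}). Next, $W^2=\int\{f_2^{-1}(f_1(y))-f_2^{-1}(f_2(y))\}^2df_1(y)$ and the slopes of $f_2^{-1}$ lie in $[1/\kappa,\kappa]$. This gives (\ref{eq::equiv}).

Now write $x=f_1(y)-f_2(z)$. For $m_1,m_2\geq0$, $m=m_1(y)+m_2(z)$ and $k\in\{0,1\}$,
\begin{equation}\label{eq::margin}
\iint m^k\,\one\{|x|\le m\}\,dy\,dz\le8\kappa\int_0^1(m_1^{k+1}+m_2^{k+1}).
\end{equation}
Indeed, where $m_1(y)\ge m_2(z)$ the integrand is at most $\{2m_1(y)\}^k\one\{|x|\le2m_1(y)\}$. For fixed $y$, this indicator is nonzero on a set of $z$ of length at most $4\kappa m_1(y)$. The other region is symmetric.

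The signs of $x$ and $x+u_1(y)-u_2(z)$ can differ only if $|x|\le|u_1(y)|+|u_2(z)|$. So (\ref{eq::S}) follows from (\ref{eq::margin}) with $k=0$ and $m_i=|u_i|$, and (\ref{eq::H}) follows with $k=1$ and $m_i=|u_i|+|e_i|$. For (\ref{eq::omega}) take $m_i=2|u_i|$. The integrand is at most $4\omega(x)+D^{-1}\one\{|x|\le m\}$, and $\iint\omega(x)\,dy\,dz\le\kappa\int_{\mathbb R}\omega=2\kappa D^{-2}$.
\end{proof}

\section{Background}
\label{section::background}

{\bf The Model.}
An observation is $Z=(X,A,Y)\sim P$ with $X\in\mathbb R^d$ and $A,Y\in[0,1]$. Let $\pi(a|x)$ and $\pi(a)$ be the conditional and marginal densities of $A$, and put
$$
w(x,a)=\frac{\pi(a)}{\pi(a|x)},\qquad \mu_{x,a}(y)=P(Y\le y\,|\,X=x,A=a),\qquad \one_Y(y)=\one\{Y\le y\}.
$$
We assume that $Y=Y(A)$ and that there is no unmeasured confounding, so $F_a=\int\mu_{x,a}\,dP(x)$. Fix $L>0$ and $0<s\le1$. We use the following conditions.

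\medskip
\noindent{\bf (C1)} $1/\kappa\le\pi(a|x)\le\kappa$ for all $x$ and $a$.\\
{\bf (C2)} $F_a\in{\cal F}$ for all $a$.\\
{\bf (C3)} $\int_0^{1-h}W^2(P_{a+h},P_a)\,da\le L^2h^{2s}$ for all $0<h<1$.
\medskip

BKW assume the lower bound in (C1) and the upper bound on the density in (C2). The other two bounds and the compact range of $Y$ are not in their statement, although their estimator divides by the density. Two-sided density bounds are also assumed by \citet{lin}. We ask for no smoothness of the densities in $y$, and for none in $x$.

Absolutely continuous curves with square integrable speed, which is condition (AC) of BKW, satisfy (C3) with $s=1$. Curves of finite $W$-length, which may have jumps, satisfy it with $s=1/2$, since $W^2\le W$.

{\bf Nuisance Estimates.}
We are given measurable functions $\hat w$ with values in $[0,\kappa^2]$ and $\hat\mu$ with values in $[0,1]$. They come from separate data and are regarded as fixed, except in Theorem \ref{thm::clt}. For a function of some of the variables $(x,a,y)$, the norm $\|\cdot\|_p$ refers to the measure $dP(x)\,d\Pi(a)\,dy$, and $\|\cdot\|=\|\cdot\|_2$. Thus a curve $G=(G_a)$ has $\|G\|^2=\int\|G_a\|^2d\Pi(a)$. For $0\le b\le1$ consider

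\medskip
\noindent{\bf (C4)} $\|\hat w-w\|_4\,\|\hat\mu-\mu\|_4\le b$.
\medskip

Let ${\cal M}$ be the set of triples $(P,\hat w,\hat\mu)$ satisfying (C1)--(C4). A procedure may use $\hat w$, $\hat\mu$ and $2n$ independent observations $Z_1,\ldots,Z_n,Z_1',\ldots,Z_n'$. Fix $0<\alpha<1/2$. An interval is {\em honest} if it covers $\psi$ with probability at least $1-\alpha$ throughout ${\cal M}$.

{\bf Conventions.}
Positive constants $c$ and $C$ depend only on $(\kappa,L,s,\alpha)$, and ``large $n$'' means $n\geq n_0(\kappa,L,s,\alpha)$. In particular $b$ may depend on $n$. For large $n$ we have $1/n\le q_n\le r_n$. We write $\Pn$ and $\Pn'$ for averages over the two samples, and $\E'$ for expectation given the primed sample.

\section{The Quadratic Effect}
\label{section::quadratic}

{\bf The Influence Function.}
Let $\bar Q=\int F_a^{-1}d\Pi(a)$ be the quantile function of the barycenter. Define
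$$
V(a)=2\int W^2(P_a,P_{a'})\,d\Pi(a'),\qquad
g_a(y)=2\int S(F_a,F_{a'})(y)\,d\Pi(a')=4\{\bar Q(F_a(y))-y\}.
$$
We have $0\le V\le2$, $\E V(A)=2\psi$ and $\int\|F_a^{-1}-\bar Q\|^2d\Pi(a)=\psi/2$. With (C2) this gives
\begin{equation}\label{eq::small}
\E V(A)^2\le4\psi,\qquad |g|\le4,\qquad \|g\|^2\le8\kappa\psi .
\end{equation}

\begin{lemma}\label{lem::eif}
Under (C1) and (C2), the efficient influence function of $\psi$ in the nonparametric model is $\varphi=\varphi_1+\varphi_2$, where
$$
\varphi_1(Z)=V(A)-2\psi+w(X,A)\langle g_A,\one_Y-\mu_{X,A}\rangle,\qquad
\varphi_2(Z)=\int\langle g_a,\mu_{X,a}-F_a\rangle\,d\Pi(a).
$$
\end{lemma}

\begin{proof}
Let $dP^t=(1+th)\,dP$ with $h$ bounded and of mean zero. Then $d\Pi^t=(1+t\,\E[h|A])\,d\Pi$ and $F^t_a=F_a+t\dot F_a+O(t^2)$ uniformly, where
$$
\dot F_a=\int\E[(\one_Y-\mu_{x,a})h\,|\,X=x,A=a]\,dP(x)+\E[(\mu_{X,a}-F_a)h].
$$
For small $t$, (C2) holds for $P^t$ with $2\kappa$ in place of $\kappa$. By (\ref{eq::dall}) and (\ref{eq::H}), $W^2(F_a^t,F^t_{a'})=H(F_a,F_{a'};F_a^t,F_{a'}^t)+O(t^2)$. Hence the derivative of $\psi$ at $t=0$ is $\E[V(A)h]+\int\langle g_a,\dot F_a\rangle d\Pi(a)$. This equals $\E[\varphi h]$ because $dP(x)\,d\Pi(a)=w\,dP(x,a)$. Finally, $\E\varphi=0$.
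\end{proof}

No counterfactual density appears in $\varphi$. The density in the influence function of a quantile cancels on substituting $u=F_a(y)$. (In Lemma 5 of BKW the quantile difference in the correction term is squared. This seems to be a misprint, since differentiation gives the first power.)

\bigskip

{\bf A First Order Estimator.}
Define the pseudo-outcomes
$$
\xi_i=\hat w(X_i,A_i)(\one_{Y_i}-\hat\mu_{X_i,A_i})+\frac1n\sum_{k=1}^n\hat\mu_{X_k',A_i},\qquad i=1,\ldots,n .
$$
These are functions of $y$ bounded by $R=\kappa^2+1$, and they are i.i.d.\ given the primed sample. Put $F_a^\circ=\int\hat\mu_{x,a}\,dP(x)$. Since $dP(x|a)=dP(x)/w(x,a)$, we have $\E'[\xi\,|\,A=a]=F_a+e_a$, where $e=\beta+\gamma$ and
$$
\beta_a=\int\Bigl\{\frac{\hat w(x,a)}{w(x,a)}-1\Bigr\}(\mu_{x,a}-\hat\mu_{x,a})\,dP(x),\qquad
\gamma_a=\frac1n\sum_{k=1}^n\hat\mu_{X_k',a}-F_a^\circ .
$$
Let $\Delta=\|\beta\|^2+\|\gamma\|^2+1/n$. The function $\beta$ is bounded, so $\|\beta\|^2\le C\|\beta\|_1$. By Cauchy--Schwarz and independence,
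\begin{equation}\label{eq::beta}
\|\beta\|_1\le C\|\hat w-w\|\,\|\hat\mu-\mu\|,\qquad
\|\beta\|\le C\|\hat w-w\|_4\|\hat\mu-\mu\|_4,\qquad
\E\|\gamma\|^2\le1/n .
\end{equation}
For a curve $G$, which we think of as a guess at $F=(F_a)$, define
$$
M(G)=\frac1{n^2}\sum_{i\ne i'}H(G_{A_i},G_{A_{i'}};\xi_i,\xi_{i'}).
$$
The versions of $\varphi_1$ and $\varphi_2$ with estimated nuisance functions are
\begin{align*}
\hat\varphi_1(Z)&=V(A)-2\psi+\langle g_A,\ \hat w(X,A)(\one_Y-\hat\mu_{X,A})+F_A^\circ-F_A\rangle,\\
\hat\varphi_2(Z)&=\int\langle g_a,\hat\mu_{X,a}-F_a^\circ\rangle\,d\Pi(a).
\end{align*}
They satisfy
\begin{equation}\label{eq::means}
\E\hat\varphi_1=\int\langle g_a,\beta_a\rangle\,d\Pi(a),\qquad \E\hat\varphi_2=0,\qquad \Pn'\hat\varphi_2=\int\langle g_a,\gamma_a\rangle\,d\Pi(a).
\end{equation}

\begin{lemma}\label{lem::first}
Assume (C1) and (C2). If $G$ depends on the data only through the primed sample, then
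$$
\E'\bigl|M(G)-\psi-\Pn\hat\varphi_1-\Pn'\hat\varphi_2\bigr|\le C(\|G-F\|^2+\Delta).
$$
\end{lemma}

\begin{proof}
Condition on the primed sample. The kernel $h^G$ of $M(G)$ is symmetric and bounded by $4R$. Let $h_1^G$ be its expectation over one argument. The Hoeffding decomposition gives
$$
\E'|M(G)-\E'h^G-2(\Pn-P)h_1^G|\le C/n .
$$
Since $H$ is linear in its last two arguments, (\ref{eq::dall}) and (\ref{eq::H}) give
$$
\E'h^F=\psi+\int\langle g_a,e_a\rangle\,d\Pi(a),\qquad |\E'h^G-\E'h^F|\le C(\|G-F\|^2+\|e\|^2).
$$
By (\ref{eq::means}), $\E'h^F=\psi+\E\hat\varphi_1+\Pn'\hat\varphi_2$. Next,
$$
2h_1^F(Z)=2\psi+\hat\varphi_1(Z)+\langle g_A,\gamma_A\rangle+2\int\langle S(F_a,F_A),e_a\rangle\,d\Pi(a),
$$
and the last two terms have second moment at most $C\Delta$. By (\ref{eq::S}) and $|\xi|\le R$, the second moment of $h_1^G-h_1^F$ is at most $C\|G-F\|^2$. Therefore
$$
\E'|(\Pn-P)(2h_1^G-\hat\varphi_1)|\le C\{(\|G-F\|^2+\Delta)/n\}^{1/2}\le C(\|G-F\|^2+\Delta).
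$$
Adding these bounds proves the lemma.
\end{proof}

{\bf A Polynomial Estimator.}
If $G$ is an estimate of $F$, the remainder $\|G-F\|^2$ includes its variance. We would rather use a curve with no sampling noise. Divide $[0,1]$ into $K$ cells $I_1,\ldots,I_K$ of equal length. For $a\in I_j$ let
$$
G^K_a=G_j=\E'[\xi\,|\,A\in I_j].
$$
The curve $G^K$ is the orthogonal projection of $F+e$ onto curves that are constant on cells. By (C1), $1/(\kappa K)\le\Pi(I_j)\le\kappa/K$. By (\ref{eq::equiv}), the squared distance from $F$ to its own projection is
$$
\sum_j\frac1{2\Pi(I_j)}\iint_{I_j^2}\|F_a-F_{a'}\|^2d\Pi(a)\,d\Pi(a')\le CK\int_0^{1/K}\!\!\int_0^{1-h}W^2(P_{a+h},P_a)\,da\,dh .
$$
So under (C3), for every $K$,
\begin{equation}\label{eq::bin}
\|G^K-F\|^2\le C(K^{-2s}+\Delta).
\end{equation}
We cannot compute $M(G^K)$. But we can imitate it by replacing the absolute value in (\ref{eq::dall}) with a polynomial, because polynomials in $G_j$ have unbiased estimators.

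Let $D$ be odd and let $T_D$ be the Chebyshev polynomial of degree $D$. Let ${\cal K}(x)$ be the multiple of $\{T_D(x/(4R))/x\}^4$ that integrates to one over $[-4R,4R]$, and set
$$
\rho(x)=\int_{-4R}^{4R}|x-t|\,{\cal K}(t)\,dt,\qquad|x|\le4R .
$$
Since $\rho''=2{\cal K}$, this is a polynomial of degree less than $4D$. Let $\sigma_0(x)=|x|$, $\sigma_1(x)=\sgn(x)$, and $\sigma_l=0$ for $l\ge2$.

\begin{lemma}\label{lem::poly}
There is a $C_0$ depending only on $\kappa$ such that, for $|x|\le2R$ and all $l\geq0$,
$$
|\rho^{(l)}(x)-\sigma_l(x)|\le C_0(C_0D)^l\,\omega(x).
$$
\end{lemma}

\begin{proof}
For odd $D$, $T_D(z)=\pm\sin(D\arcsin z)$. On the complex disc $|z|\le3/4$ the derivative of $\arcsin$ is at most $2$ in modulus. So $|\arcsin z|\le2|z|$ and $|{\rm Im}\arcsin z|\le2|{\rm Im}\,z|$ there, and both bounds also hold on $[-1,1]$. On these sets the inequality $|\sin u|\le e^{|{\rm Im}\,u|}\min\{1,|u|\}$ gives
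$$
|T_D(z)/z|\le3D\,e^{2D|{\rm Im}\,z|}/(1+D|z|).
$$
For real $|z|\le1/D$ we have $|T_D(z)/z|\ge2D/\pi$, so the normalizing integral is at least $cD^3$. Thus
\begin{equation}\label{eq::kernel}
|{\cal K}(z)|\le CD(1+D|z|)^{-4}e^{CD|{\rm Im}\,z|}
\end{equation}
for $z\in[-4R,4R]$ and for complex $|z|\le3R$. As ${\cal K}$ is even,
$$
\rho(x)-|x|=2\int_{|x|}^{4R}(t-|x|)\,{\cal K}(t)\,dt,\qquad|\rho'(x)-\sgn(x)|\le2\int_{|x|}^{4R}{\cal K}(t)\,dt .
$$
With (\ref{eq::kernel}) and $\rho''=2{\cal K}$, this proves the claim for $l\le2$. For $1\le l\le4D$, apply Cauchy's estimate on the circle about $x$ of radius $Rl/(4D)\le R$. On that circle $1+D|x|\le(1+D|z|)(1+Rl)$, and so
$$
|{\cal K}^{(l)}(x)|\le l!\Bigl(\frac{4D}{Rl}\Bigr)^l\,\frac{CD\,e^{Cl}(1+Rl)^4}{(1+D|x|)^4}\le (CD)^{l+2}\omega(x).
$$
This bounds $\rho^{(l+2)}=2{\cal K}^{(l)}$. Higher derivatives vanish.
\end{proof}

We can now define the estimator. Take
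$$
K=\lceil(n\log n)^{1/(2s+1)}\rceil,\qquad m=\frac n{2\kappa K},\qquad
D=\text{the largest odd integer at most }\frac{\sqrt{m\log K}}{4C_0R}.
$$
Then $K^{-2s}\asymp D^{-2}\asymp r_n$, and $8D\le m$ for large $n$. Let $N_j$ be the number of $A_1,\ldots,A_n$ in $I_j$. Let $U_{j,l}(y)$ be the average of $\xi_{i_1}(y)\cdots\xi_{i_l}(y)$ over all sets of $l$ distinct observations in cell $j$, with $U_{j,0}=1$. Expand $\rho(x_1-x_2)=\sum c_{ll'}x_1^lx_2^{l'}$ and define
\begin{align}
\hat W_{jk}&=\iint\Bigl[\sum_{l,l'}c_{ll'}U_{j,l}(y)U_{k,l'}(z)-\sgn(y-z)\{U_{j,1}(y)-U_{k,1}(z)\}\Bigr]dy\,dz,\nonumber\\
\hat\psi&=\sum_{j\ne k}\frac{N_jN_k}{n^2}\,\hat W_{jk}.\label{eq::est}
\end{align}
We use this formula on the event ${\cal E}=\{m\le N_j\le2\kappa n/K\text{ for all }j\}$ and set $\hat\psi=0$ otherwise. The construction uses $\kappa$ and $s$, but not $L$ or $b$.

\begin{lemma}\label{lem::main}
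Under (C1)--(C3), for large $n$,
$$
\E'\bigl|\hat\psi-\psi-\Pn\hat\varphi_1-\Pn'\hat\varphi_2\bigr|\le C(r_n+\Delta).
$$
\end{lemma}

\begin{proof}
By Lemma \ref{lem::first} and (\ref{eq::bin}), it suffices to show that $\E'|\hat\psi-M(G^K)|\le C(r_n+\Delta)$. Chernoff's bound gives $P({\cal E}^c)\le2Ke^{-m/4}\le1/n$, and $|M(G^K)|\le4R$, so we may work on ${\cal E}$. Let $\E''$ denote expectation given the primed sample and the cell label of every $A_i$. Under $\E''$ the $\xi_i$ are independent, and those in cell $j$ are i.i.d.\ with mean $G_j$.

{\em Expansion.} Define $\tilde U_{j,l}$ like $U_{j,l}$, with $\xi_i-G_j$ in place of $\xi_i$. Multiplying out shows that the linear map $x^l\mapsto U_{j,l}(y)$ sends $\{x-G_j(y)\}^l$ to $\tilde U_{j,l}(y)$. Taylor's formula for $\rho$ therefore gives
$$
\sum_{l,l'}c_{ll'}U_{j,l}(y)U_{k,l'}(z)=\sum_{l+l'\le4D}\frac{(-1)^{l'}}{l!\,l'!}\,\rho^{(l+l')}\{G_j(y)-G_k(z)\}\,\tilde U_{j,l}(y)\tilde U_{k,l'}(z).
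$$
With $\sigma_{l+l'}$ in place of $\rho^{(l+l')}$, the right side equals $\sgn\{G_j(y)-G_k(z)\}\{U_{j,1}(y)-U_{k,1}(z)\}$. Hence $\hat W_{jk}=H(G_j,G_k;U_{j,1},U_{k,1})+B_{jk}$, where
$$
B_{jk}=\sum_{l+l'\le4D}\frac{(-1)^{l'}}{l!\,l'!}\iint(\rho^{(l+l')}-\sigma_{l+l'})\{G_j(y)-G_k(z)\}\,\tilde U_{j,l}(y)\tilde U_{k,l'}(z)\,dy\,dz .
$$
It follows that
\begin{equation}\label{eq::diff}
\hat\psi-M(G^K)=\sum_{j\neq k}\frac{N_jN_k}{n^2}B_{jk}-\frac1{n^2}\sum_j\ \sum_{i\neq i':\ A_i,A_{i'}\in I_j}H(G_j,G_j;\xi_i,\xi_{i'}).
\end{equation}

{\em Pairs in the same cell.} Let $\epsilon_j=\inf_{a\in I_j}\|G_j-F_a\|$, so that $K^{-1}\sum_j\epsilon_j^2\le\kappa\|G^K-F\|^2$. Since $S(F_a,F_a)=0$, (\ref{eq::S}) gives $|H(G_j,G_j;\xi_i,\xi_{i'})|\le C\epsilon_j$. The last term of (\ref{eq::diff}) is thus at most $CK^{-1}\|G^K-F\|\le C(r_n+\Delta)$ in absolute value, using $s\le1$.

{\em Pairs in different cells.} Let $\Omega_{jk}=\iint\omega\{G_j(y)-G_k(z)\}\,dy\,dz$. By (\ref{eq::omega}), $\Omega_{jk}\le CD^{-1}(D^{-1}+\epsilon_j+\epsilon_k)$, so
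$$
\Omega:=\Bigl(K^{-2}\sum_{j,k}\Omega_{jk}^2\Bigr)^{1/2}\le C(D^{-2}+\|G^K-F\|^2)\le C(r_n+\Delta).
$$
Every term of $B_{jk}$ other than $l=l'=0$ has mean zero. Hence $|\E''B_{jk}|\le C_0\Omega_{jk}$, and the first sum in (\ref{eq::diff}) has mean at most $C\Omega$ in absolute value.

It remains to bound its variance. Centered products over different sets of observations are uncorrelated, so for $l\le4D\le m/2$,
$$
\E''\tilde U_{j,l}(y)^2\le R^{2l}\binom{N_j}l^{-1}\le l!\,(2R^2/m)^l .
$$
Put $x^2=2C_0^2R^2D^2/m$, which is at most $(\log K)/8$. Minkowski's inequality, Lemma \ref{lem::poly} and Cauchy--Schwarz give
$$
(\E''B_{jk}^2)^{1/2}\le C_0\Omega_{jk}\Bigl(\sum_{l\ge0}\frac{x^l}{\sqrt{l!}}\Bigr)^2\le2C_0\Omega_{jk}\,e^{2x^2}\le2C_0K^{1/4}\Omega_{jk}.
$$
Two of the $B_{jk}$ are independent unless they share an index, and each shares an index with at most $4K$ of them. The variance of the sum is therefore at most
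$$
4K\sum_{j\ne k}\Bigl(\frac{N_jN_k}{n^2}\Bigr)^2\E''B_{jk}^2\le CK^{-1/2}\Omega^2 .
$$
So its expected absolute value is at most $C\Omega\le C(r_n+\Delta)$.
\end{proof}

\section{Inference}
\label{section::inference}

{\bf Rates and Efficiency.}
Write $\bar b=n^{-1/2}+b$.

\begin{theorem}\label{thm::rate}
For large $n$, throughout ${\cal M}$,
\begin{equation}\label{eq::risk}
\E|\hat\psi-\psi|\le C(\sqrt\psi\,\bar b+b^2+r_n).
\end{equation}
Under (C1)--(C3) alone,
$\E|\hat\psi-\psi|\le C(n^{-1/2}+\|\hat w-w\|\,\|\hat\mu-\mu\|+r_n)$.
\end{theorem}

\begin{proof}
By (\ref{eq::small}), $\hat\varphi_1$ and $\hat\varphi_2$ have second moments at most $C\psi$. By (\ref{eq::small}) and (\ref{eq::means}), $\E\hat\varphi_2=0$ and $|\E\hat\varphi_1|\le C\min\{\sqrt\psi\,\|\beta\|,\|\beta\|_1\}$. Both claims now follow from Lemma \ref{lem::main} and (\ref{eq::beta}). For the second we use $\|\beta\|^2\le C\|\beta\|_1$.
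\end{proof}

To use all the data, divide a sample of size $3n$ into three equal folds. Fit $\hat w$ and $\hat\mu$ on the first, use the second as the primed sample, and use the third as the unprimed sample. The {\em cross-fitted} estimator $\bar\psi$ is the average over the three cyclic rotations of these roles.

\begin{theorem}\label{thm::clt}
Let $P$, which may depend on $n$, satisfy (C1) and (C2). Suppose that in each rotation
$$
\|\hat w-w\|+\|\hat\mu-\mu\|=o_P(1),\qquad\|\hat w-w\|\,\|\hat\mu-\mu\|=o_P(n^{-1/2}).
$$
Suppose also that one of the following holds.
\begin{enumerate}
\item[(i)] (C3) holds with $s\ge1/2$, and $\bar\psi$ is the cross-fitted version of $\hat\psi$.
\item[(ii)] An estimate $\hat G$ from the first two folds has $\|\hat G-F\|=o_P(n^{-1/4})$, and $\bar\psi$ is the cross-fitted version of $M(\hat G)$.
\end{enumerate}
Then
$$
\bar\psi-\psi=\frac1{3n}\sum_{i=1}^{3n}\varphi(Z_i)+o_P(n^{-1/2}).
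$$
In particular, for fixed $P$, $\sqrt{3n}\,(\bar\psi-\psi)\rightsquigarrow N(0,\E[\varphi^2])$.
\end{theorem}

\begin{proof}
Consider one rotation and condition on its first fold. By (\ref{eq::beta}), $\|\beta\|_1$ and $\Delta$ are $o_P(n^{-1/2})$. If $s\ge1/2$ then $r_n\le(n\log n)^{-1/2}$. So by Lemma \ref{lem::main} in case (i), and by Lemma \ref{lem::first} in case (ii), the estimation error is $\Pn\hat\varphi_1+\Pn'\hat\varphi_2+o_P(n^{-1/2})$. For $k=1,2$, the function $\hat\varphi_k-\varphi_k$ has mean at most $4\|\beta\|_1$ in absolute value. Its $L^2(P)$ norm is at most $C(\|\hat w-w\|+\|\hat\mu-\mu\|)$. By Chebyshev's inequality the error is $\Pn\varphi_1+\Pn'\varphi_2+o_P(n^{-1/2})$. Each fold is the unprimed sample once and the primed sample once, so averaging gives the result.
\end{proof}

Case (ii) shows that the density condition in Theorem 6 of BKW can be deleted. Suppose that $\mu$ and $\pi$ are estimated at rate $o_P(n^{-1/4})$. We may then take $\hat G_a=\Pn'\hat\mu_{X,a}$. To form $\hat w$, truncate $\hat\pi$ to $[1/\kappa,\kappa]$ and estimate $\pi(a)$ by averaging it over a held-out half of the first fold.

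Case (i) requires no separate rate for any nuisance function. It covers $s=1/2$, where the condition in (ii) cannot hold uniformly. (Apply Assouad's lemma to the family in Step 2 of Section \ref{section::lower}, with $\lceil\sqrt n\rceil$ cells and amplitude $cn^{-1/4}$.) Since (C3) for $s\geq1/2$ implies (C3) for $s=1/2$, the choice $K=\lceil\sqrt{n\log n}\rceil$ is efficient without knowledge of $s$.

\bigskip

{\bf Small Effects.}
When $\psi=0$ we have $\varphi=0$, and the Normal limit gives no interval. We could invert (\ref{eq::risk}), but the length would then be of order $r_n$ at $\psi=0$. We can do better because, by (\ref{eq::equiv}), $\psi$ is within a constant factor of a quadratic functional of $F$.

Use $K_0=\lceil n^{2/(4s+1)}\rceil$ equal cells. Let $n_1=\lfloor n/2\rfloor$, let $\bar\xi$ be the average of the $\xi_i$ with $i>n_1$, and define
$$
\hat\zeta=\frac{K_0}{n_1(n_1-1)}\sum_{\substack{i,i'\le n_1\\ i\ne i'}}\one\{A_i\text{ and }A_{i'}\text{ are in the same cell}\}\,\langle\xi_i-\bar\xi,\xi_{i'}-\bar\xi\rangle .
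$$

\begin{lemma}\label{lem::null}
For large $n$, throughout ${\cal M}$,
$$
\E|\hat\zeta|\le C(\psi+q_n+b^2),\qquad\E(\psi-8\kappa^4\hat\zeta)_+\le C(q_n+b^2).
$$
\end{lemma}

\begin{proof}
In this proof $I_j$, $G_j$ and $G=G^{K_0}$ refer to the $K_0$ cells. Given the primed sample and $\bar\xi$, $\hat\zeta$ is a $U$-statistic with mean $\zeta=K_0\sum_j\Pi(I_j)^2\|G_j-\bar\xi\|^2$, which is within a factor $\kappa$ of $\|G-\bar\xi\|^2$. Its kernel has second moment at most $CK_0$. The expectation of the kernel over one argument is $K_0\Pi(I_j)\langle\xi-\bar\xi,G_j-\bar\xi\rangle$ on $\{A\in I_j\}$, and this has second moment at most $C\zeta$. So the conditional variance of $\hat\zeta$ is at most $C(\zeta/n+K_0/n^2)\le Cq_n(\zeta+q_n)$. It follows that
$$
|\hat\zeta-\zeta|\le\frac\zeta2+E_1,\qquad E_1=\frac{q_n}2+\frac{(\hat\zeta-\zeta)^2}{2(\zeta+q_n)},\qquad\E E_1\le Cq_n .
$$
Let $\bar F=\int F_a\,d\Pi(a)$ and $E_2=\|(G-\bar\xi)-(F-\bar F)\|^2$. Since $\E'\|\bar\xi-\bar F\|^2\le C\Delta$, (\ref{eq::beta}) and (\ref{eq::bin}) give $\E E_2\le C(q_n+b^2)$. By (\ref{eq::equiv}), $\psi$ is within a factor $\kappa^3$ of $2\|F-\bar F\|^2$. Hence
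$$
|\hat\zeta|\le\tfrac32\zeta+E_1\le C(\psi+E_2)+E_1,\qquad
\psi\le4\kappa^4\zeta+4\kappa^3E_2\le8\kappa^4(\hat\zeta+E_1)+4\kappa^3E_2 .
$$
Now take expectations.
\end{proof}

Let $C_\alpha$ be $2/\alpha$ times the larger of the constants in (\ref{eq::risk}) and Lemma \ref{lem::null}. Define
$$
{\cal C}_n=\Bigl\{t\in[0,1]:\ |t-\hat\psi|\le C_\alpha(\sqrt t\,\bar b+b^2+r_n),\quad t\le8\kappa^4\hat\zeta+C_\alpha(q_n+b^2)\Bigr\}.
$$
This is an interval, since $|t-\hat\psi|-C_\alpha\bar b\sqrt t$ is convex in $t$. Recall $\Lambda_n$ from (\ref{eq::length}).

\begin{theorem}\label{thm::ci}
For large $n$, ${\cal C}_n$ is honest, and its length satisfies $\E|{\cal C}_n|\le C\Lambda_n(\psi)$ throughout ${\cal M}$.
\end{theorem}

\begin{proof}
By Markov's inequality, $t=\psi$ violates each constraint with probability at most $\alpha/2$. If $t\in{\cal C}_n$ then
$$
|t-\psi|\le|\hat\psi-\psi|+C_\alpha\bigl(\sqrt\psi\,\bar b+b^2+r_n\bigr)+C_\alpha\bar b\sqrt{|t-\psi|}.
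$$
The last term is at most $|t-\psi|/2+C_\alpha^2\bar b^2/2$. So $\E|{\cal C}_n|\le C(\sqrt\psi\,\bar b+b^2+r_n)$. The second constraint and Lemma \ref{lem::null} give $\E|{\cal C}_n|\le C(\psi+q_n+b^2)$. Use the first bound if $\psi\ge r_n$ and the second otherwise.
\end{proof}

\section{Lower Bounds}
\label{section::lower}

We now show that every term in these rates is necessary.

\begin{theorem}\label{thm::lower}
For large $n$ and all $b,t\in[0,1]$, every honest interval ${\cal C}$ satisfies
$$
\sup_{{\cal M}:\ \psi\le t}\E|{\cal C}|\ge c\,\Lambda_n(t).
$$
Every estimator $\tilde\psi$ satisfies
$$
\sup_{\cal M}P\bigl\{|\tilde\psi-\psi|>c(n^{-1/2}+b+r_n)\bigr\}>\alpha .
$$
With Theorem \ref{thm::rate}, this gives $\inf_{\tilde\psi}\sup_{\cal M}\E|\tilde\psi-\psi|\asymp n^{-1/2}+b+r_n$.
\end{theorem}

\begin{proof}
The second claim follows from the first with $t=1$. If it failed for a small $c$, then $\tilde\psi\pm c(n^{-1/2}+b+r_n)$ would be an honest interval that is too short.

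For the first claim put $\epsilon=(1-2\alpha)/4$ and fix $(\hat w,\hat\mu)$. Suppose we find priors $\nu_0,\nu_1$ on $P$, and sets ${\cal S}_0\subset[0,t]$ and ${\cal S}_1$ at distance at least $\varrho$, with two properties.
\begin{itemize}
\item With $\nu_k$-probability at least $1-\epsilon$, the triple is in ${\cal M}$ and $\psi\in{\cal S}_k$, for $k=0,1$.
\item The two mixture laws of the data are within $\epsilon$ in total variation.
\end{itemize}
Then under $\nu_0$, with probability at least $1-2\alpha-3\epsilon=\epsilon$, the triple is in ${\cal M}$, $\psi\le t$, and ${\cal C}$ meets both sets. So the supremum is at least $\epsilon\varrho$. It suffices to find such priors for each term of $\Lambda_n(t)$.

We use the following family. For $0<\eta\le1/4$ let $v(u)=(\min\{1,u/\eta,(1-u)/\eta\})_+$. Note that $\int v'=0$ and $\int(v')^2=2/\eta$. Given an increasing bijection $Q$ of $[0,1]$ and a number $|\theta|\le\eta$, let $P^\theta$ be the law of $Q(U)$, where $U$ has cdf $u+\theta v(u)$. A function $\theta(\cdot)$ then defines a distribution for the data: $A$ is uniform, $Y$ given $A=a$ has law $P^{\theta(a)}$, and $X$ is independent of $(A,Y)$ and uniform on $[0,1]$. (If $d>1$, set the other coordinates to zero.) Here $w=1$. Taking $\hat w=1$ and any fixed $\hat\mu$ makes (C1) and (C4) hold.

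\medskip
{\bf Step 1: the term $\min\{t,r_n\}$.}
Assume $t>0$. Fix $0<\lambda\le1/2$ with $(1-\lambda)^{-1}<\kappa$. We choose the constant $\eta$ below, and then a small constant $c_1$. Pick $\delta$ such that $1/(2\pi\delta)$ is an integer and
$$
\tfrac14c_1\min\{t,r_n\}\le\delta^2\le c_1\min\{t,r_n\}.
$$
With $K$ as in (\ref{eq::est}), let
\begin{equation}\label{eq::theta}
Q(u)=u+\lambda\delta\sin(u/\delta),\qquad\theta(a)=\delta\sum_{j=1}^K\vartheta_j\,v(Ka-j+1).
\end{equation}
The oscillation of $Q$ will make $\psi$ depend on the average of $\cos\vartheta_j$, while the data are informative only about low moments of the $\vartheta_j$.

{\em The priors.} Let $\ell=\lceil\log n\rceil$. Let ${\cal J}$ be the Jackson kernel, that is, the density on $[-\pi,\pi]$ proportional to $\{\sin(\ell x/2)/\sin(x/2)\}^4$. It is an even trigonometric polynomial of degree $2\ell-2$. It satisfies ${\cal J}(x)\le C\ell(1+\ell|x|)^{-4}$, so $\int x^2{\cal J}\le C\ell^{-2}$. Let the $\vartheta_j$ be independent copies of $\vartheta=4\ell\sin\Xi$, where $\Xi$ has density
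$$
{\cal J}(x)\ \text{ under }\nu_0,\qquad{\cal J}(x)\{1+\cos(4\ell x)\}\ \text{ under }\nu_1 .
$$
For $0\le k\le\ell$, ${\cal J}(x)\sin^kx$ has degree less than $4\ell$, so it is orthogonal to $\cos(4\ell x)$. Thus the second function is a density, and the first $\ell$ moments of $\vartheta$ agree under the two priors. Both laws are symmetric, and their common second moment $m_2$ is bounded by an absolute constant. Also,
$$
|\cos(4\ell\sin x)-\cos(4\ell x)|\le\min\{2,\ell|x|^3\}\le2\ell^{2/3}x^2 .
$$
Hence $\E\cos\vartheta=\E\cos(4\ell\Xi)+O(\ell^{-4/3})$. This tends to $0$ under $\nu_0$ and to $1/2$ under $\nu_1$.

{\em Separation.} Since $\sup|\theta(a)|\le4\ell\delta\to0$, (C2) holds for large $n$. Consider two numbers $\theta,\tilde\theta$ of this size. The cdf's of $P^\theta$ and $P^{\tilde\theta}$ differ by at most $|\theta-\tilde\theta|$, so their quantile functions differ by at most $\kappa|\theta-\tilde\theta|$. On $[2\eta,1-2\eta]$ the quantile function of $P^\theta$ equals $Q(u-\theta)$. Extend $Q$ to $\mathbb R$ by its formula. As $[0,1]$ consists of whole periods,
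$$
\int_0^1\{Q(u-\theta)-Q(u-\tilde\theta)\}^2du=\delta^2\,\Gamma\Bigl(\frac{\theta-\tilde\theta}\delta\Bigr),\qquad\Gamma(x)=x^2+\lambda^2(1-\cos x).
$$
So $W^2(P^\theta,P^{\tilde\theta})$ differs from this by at most $C\eta(\theta-\tilde\theta)^2$. On $I_j$ we have $|\theta(a)|\le\delta|\vartheta_j|$, and $\theta(a)=\delta\vartheta_j$ except on a fraction $2\eta$ of the cell. Since $\Gamma(x)\le2x^2$, writing $\hat m_2=K^{-1}\sum_j\vartheta_j^2$ we get
$$
\Bigl|\frac\psi{\delta^2}-\frac1{K^2}\sum_{j,k}\Gamma(\vartheta_j-\vartheta_k)\Bigr|\le C\eta\,\hat m_2,
$$
where $C$ depends only on $\kappa$. We have $\ell^4/K\to0$. Chebyshev's inequality for the averages of $\vartheta_j$, $\vartheta_j^2$, $\cos\vartheta_j$ and $\sin\vartheta_j$ therefore gives $\hat m_2=m_2+o_P(1)$ and
$$
\frac1{K^2}\sum_{j,k}\Gamma(\vartheta_j-\vartheta_k)=2m_2+\lambda^2\{1-(\E\cos\vartheta)^2\}+o_P(1).
$$
These error terms do not depend on $t$. Fix $\eta$ so that $C\eta(m_2+1)\le\lambda^2/32$ for all $n$. With probability tending to one, $\psi/\delta^2$ is within $\lambda^2/16$ of $2m_2+\lambda^2$ under $\nu_0$, and within $\lambda^2/16$ of $2m_2+3\lambda^2/4$ under $\nu_1$. This gives $\varrho=\lambda^2\delta^2/8$, and $\psi\le t$ on these events if $c_1$ is small.

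{\em Smoothness.} We have $\int\theta^2\le\delta^2\hat m_2$ and $\int(\theta')^2=2\delta^2K^2\hat m_2/\eta$. Therefore
\begin{equation}\label{eq::smooth}
\int_0^{1-h}W^2(P_{a+h},P_a)\,da\le\kappa^2\delta^2\hat m_2\min\Bigl\{4,\frac{2K^2h^2}\eta\Bigr\}\le\frac{2\kappa^2\hat m_2}\eta\,\delta^2K^{2s}h^{2s}.
\end{equation}
Since $\delta^2K^{2s}\le4c_1$, (C3) holds on $\{\hat m_2\le m_2+1\}$ if $c_1$ is small.

{\em Total variation.} Condition on the $2n$ treatments, and now let $N_j$ count those in $I_j$. Under each mixture the cells are then independent. Given $\vartheta_j$, the variables $U_i=Q^{-1}(Y_i)$ in cell $j$ have joint density
$$
\prod_{i:\,A_i\in I_j}\{1+\delta\vartheta_j\,v(KA_i-j+1)\,v'(u_i)\}=\sum_k(\delta\vartheta_j)^k\,\Sigma_k .
$$
Here $\Sigma_k$ is the $k$th elementary symmetric polynomial in the terms $v(KA_i-j+1)v'(u_i)$. The $\Sigma_k$ are orthogonal in $L^2([0,1]^{N_j})$, with squared norms at most $\binom{N_j}k(2/\eta)^k$. The $k$th moments of the two priors agree for $k\le\ell$ and differ by at most $2(4\ell)^k$ otherwise. Also $\E\binom{N_j}k\le\{2en/(kK)\}^k$. So the total variation distance $d_j$ between the two mixtures in cell $j$ satisfies
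$$
\E d_j^2\le\sum_{k>\ell}\Bigl(\frac{32\ell^2\delta^2}\eta\Bigr)^k\E\binom{N_j}k\le\sum_{k>\ell}\Bigl(\frac{64e\,\ell n\delta^2}{\eta K}\Bigr)^k .
$$
Now $\ell n\delta^2/K\le2c_1$. For small $c_1$ the last ratio is at most $e^{-4}$, and then $\E d_j^2\le n^{-4}$. The distance between the full mixtures is at most $\sum_j\E d_j\le K/n^2\to0$.

\medskip
{\bf Step 2: the term $q_n$.}
From now on take $Q(u)=u$ and $\eta=1/4$. Then $F_a(y)=y+\theta(a)v(y)$, and $\psi\asymp\Var\theta(A)$ by (\ref{eq::equiv}). Under $\nu_0$ let $\theta=0$, so $\psi=0$. Under $\nu_1$ define $\theta$ by (\ref{eq::theta}) with $K_0$ cells, independent fair signs $\vartheta_j$, and $\delta=c_2K_0^{-s}$. For small $c_2$, (C2) holds, and (C3) holds by (\ref{eq::smooth}). The variance of $\theta(A)$ within each cell is a constant times $\delta^2$, so $\psi\ge cq_n$. With $\tilde\vartheta$ an independent copy of $\vartheta$, the $\chi^2$ divergence of the mixture from the null satisfies
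$$
1+\chi^2=\E\Bigl(1+\frac{\delta^2\|v\|^2\|v'\|^2}{K_0}\sum_j\vartheta_j\tilde\vartheta_j\Bigr)^{2n}\le\exp(Cn^2\delta^4/K_0)\le\exp(Cc_2^4).
$$
So the total variation distance is at most $\epsilon$ for small $c_2$.

\medskip
{\bf Step 3: the term $\sqrt{t/n}$.}
For a small constant $c_3\le 1/2$ put $\delta=c_3\sqrt b$ and
$$
\theta_1(a)=\frac{2a-1}{1-\delta^2(2a-1)^2}.
$$
Let $\Psi(\tau)$ be the value of $\psi$ when $\theta=\tau\theta_1$. For $\tau$ between zero and a small constant, (C2) and (C3) hold and $\Psi(\tau)\asymp\tau^2$, uniformly in $\delta\le1/2$. By (\ref{eq::dall}), $\Psi$ is convex, and $\Psi(0)=0$. So in this range, for $\tau'>0$,
\begin{equation}\label{eq::convex}
\Psi(\tau+\tau')-\Psi(\tau)\ge\frac{\tau'}{\tau+\tau'}\Psi(\tau+\tau')\ge c\,\tau'(\tau+\tau').
\end{equation}
Take $\tau=c_3\sqrt t$, so that $\Psi(\tau)\le t$, and take $\tau'=c_3n^{-1/2}$. The $\chi^2$ divergence between the laws of one observation at $\tau+\tau'$ and at $\tau$ is at most $Cc_3^2/n$. For small $c_3$, point priors at these two laws give $\varrho\ge c\sqrt{t/n}$.

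\medskip
{\bf Step 4: the terms $\sqrt t\,b+b^2$.}
Assume $b>0$ and keep $\tau$, $\delta$ and $\theta_1$ from Step 3. Let $\nu_0$ be the point mass at the density $p^0(x,a,y)=1+\tau\theta_1(a)v'(y)$. Let $\hat w=1$ and $\hat\mu_{x,a}(y)=y+\tau\theta_1(a)v(y)$. Divide the range of $X$ into $N$ equal intervals. On each, let $\sigma(x)$ equal an independent fair sign on the left half and the opposite sign on the right half. Under $\nu_1$ the density is
$$
p^\sigma(x,a,y)=\{1+\delta\sigma(x)(2a-1)\}\,p^0(x,a,y)-\delta\sigma(x)v'(y),
$$
which is positive for small $c_3$. Both $X$ and $A$ are still uniform, and
$$
\pi(a|x)=1+\delta\sigma(x)(2a-1),\qquad\mu_{x,a}=\hat\mu_{x,a}-\frac{\delta\sigma(x)\,v}{\pi(a|x)}.
$$
Thus $|\hat w-w|\le2\delta$ and $|\hat\mu-\mu|\le2\delta$, and (C1) and (C4) hold for small $c_3$. Averaging over $x$ gives $F_a(y)=y+(\tau+\delta^2)\theta_1(a)v(y)$. So (C2) and (C3) hold, and (\ref{eq::convex}) with $\tau'=\delta^2$ gives $\varrho\ge c(\sqrt t\,b+b^2)$. Finally, $p^\sigma-p^0$ is linear in the signs. The two mixture densities therefore coincide whenever no two covariates fall in the same interval. Their total variation distance is at most $2n^2/N$, and we may take $N$ as large as we like.
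\end{proof}

The threshold $s=1/2$ does not come from measuring smoothness in mean square. Suppose we strengthen (C3) to $W(P_a,P_{a'})\le L|a-a'|^s$. The upper bounds still hold. Step 1 with $t=r_n/\ell^2$ stays in this smaller model, because $|\theta(a)-\theta(a')|\le C\ell\delta K^s|a-a'|^s$. The minimax risk is then at least $c\,r_n/\log^2n$, which is of larger order than $n^{-1/2}$ when $s<1/2$.

\section{Conclusion}
\label{section::conclusion}

Writing the Wasserstein distance in terms of cdf's removes the counterfactual density from inference for the conservative quadratic effect. Confounding then enters only through a product of two nuisance errors. What remains is the absolute value in (\ref{eq::dall}). It produces the rate $r_n$, the threshold $s=1/2$, and a range of effects that can be detected but not measured accurately.

The results have limits. The interval ${\cal C}_n$ needs the model parameters $(\kappa,L,s,b)$, and we have not tried to make its constants practical. Under Theorem \ref{thm::clt} with $\E[\varphi^2]>0$, one can instead use the HulC \citep{hulc}, as BKW suggest. We have not treated unbounded outcomes or densities that vanish. Finally, Step 1 uses densities that oscillate in $y$, so smoothness in $y$ may allow faster rates. We leave these cases open.

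\begin{thebibliography}{99}

\bibitem[Agarwal and Luedtke(2026)]{al}
Agarwal, M. and Luedtke, A. (2026). Sinkhorn treatment effects: a causal optimal transport measure. arXiv:2605.08485.

\bibitem[Balakrishnan et al.(2023a)]{bkw}
Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023a). Conservative inference for counterfactuals. arXiv:2310.12757.

\bibitem[Balakrishnan et al.(2023b)]{bkw2}
Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023b). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem[Bobkov and Ledoux(2019)]{bl}
Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. {\em Memoirs of the American Mathematical Society} 261.

\bibitem[Bonvini et al.(2024)]{bonvini}
Bonvini, M., Kennedy, E., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

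\bibitem[Bourarach et al.(2026)]{bhp}
Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

\bibitem[Cai and Low(2011)]{cl}
Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Annals of Statistics} 39.

\bibitem[Dall'Aglio(1956)]{dallaglio}
Dall'Aglio, G. (1956). Sugli estremi dei momenti delle funzioni di ripartizione doppia. {\em Annali della Scuola Normale Superiore di Pisa} 10.

\bibitem[Doss et al.(2022)]{doss}
Doss, C., Weng, G., Wang, L., Moscovice, I. and Chantarat, T. (2022). A nonparametric doubly robust test for a continuous treatment effect. arXiv:2202.03369.

\bibitem[Escanciano and Terschuur(2022)]{et}
Escanciano, J. C. and Terschuur, J. (2022). Debiased machine learning U-statistics. arXiv:2206.05235.

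\bibitem[Han et al.(2020)]{hjm}
Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. {\em Probability Theory and Related Fields} 177.

\bibitem[Hudson et al.(2023)]{hudson}
Hudson, A. et al. (2023). An approach to nonparametric inference on the causal dose response function. arXiv:2306.07736.

\bibitem[Ingster(1993)]{ingster}
Ingster, Y. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I--III. {\em Mathematical Methods of Statistics} 2.

\bibitem[Ji et al.(2023)]{ji}
Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

\bibitem[Jin and Syrgkanis(2024)]{js}
Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

\bibitem[Kennedy et al.(2017)]{kennedy}
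Kennedy, E., Ma, Z., McHugh, M. and Small, D. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. {\em Journal of the Royal Statistical Society B} 79.

\bibitem[Kuchibhotla et al.(2024)]{hulc}
Kuchibhotla, A., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. {\em Journal of the Royal Statistical Society B} 86.

\bibitem[Lepski et al.(1999)]{lns}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields} 113.

\bibitem[Lin et al.(2026)]{lin}
Lin, S., Gao, Z., Blanchet, J. and Glynn, P. (2026). Statistical inference in causal partial identification with smooth densities. arXiv:2602.20681.

\bibitem[Pass(2013)]{pass}
Pass, B. (2013). Optimal transportation with infinitely many marginals. {\em Journal of Functional Analysis} 264.

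\bibitem[Robins et al.(2009)]{robins}
Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\em Electronic Journal of Statistics} 3.

\bibitem[Robins and van der Vaart(2006)]{rv}
Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\em Annals of Statistics} 34.

\bibitem[Schindl and Wasserman(2026)]{sw}
Schindl, K. and Wasserman, L. (2026). Distributional discontinuity design. arXiv:2602.19290.

\bibitem[Zheng(1996)]{zheng}
Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. {\em Journal of Econometrics} 75.

\end{thebibliography}

\end{document}
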